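# The pseudospectral abscissa and growth under real time-varying perturbations for polynomial and delay eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real polynomial and delay eigenvalue problems
$$\Big(\sum_{i=0}^m A_ip_i(\lambda)\Big)v=0 .$$
Their pseudospectral abscissa $\alpha_\epsilon$ is defined by constant complex perturbations of the matrices $A_i$. We compare it with $\beta_\epsilon$, the largest growth rate of the associated differential equation under real time-varying perturbations of the same size.

For a polynomial problem of size $n$ and degree $d$, at perturbation levels that keep the leading matrix invertible, we prove
$$\alpha_{\epsilon/(60nd)}\le\beta_\epsilon\le\alpha_{\gamma\epsilon},$$
where $\gamma\le\sqrt{d+1}$ is an explicit function of the weights. The lower bound is reached by modulating one fixed real rank-one matrix. The order $nd$ is optimal when $n\ge3$ and $A_0$ is among the perturbed matrices. For $d\ge2$, $\gamma$ is the best constant independent of $n$.

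It follows that the circle criterion underestimates the stability margin of a system of order $N$ against a real time-varying gain by a factor of at most $19N$, and that the factor can exceed $N/\pi-2$. For retarded delay problems we bound the corresponding factor in terms of the size, the largest delay and the norms of the matrices. We show that no bound in terms of the size alone exists.

**Keywords.** Pseudospectral abscissa, nonlinear eigenvalue problem, time-varying perturbation, stability radius, circle criterion.

## 1. Introduction

The pseudospectral abscissa measures the worst growth rate that an uncertain linear system can exhibit. Michiels and Guglielmi [10] gave an iteration for computing it for nonlinear eigenvalue problems. It rests on their observation that extremal perturbations of all coefficient matrices can be taken to be multiples of one rank-one matrix. Further algorithms appear in [1, 7], and bounds on transients in [6].

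The perturbations behind this quantity are constant and complex. Errors in a physical model are real, and they may depend on time or on the state. A large pseudospectral abscissa could therefore be a false alarm, and a small one a false assurance. We determine to what extent either can happen.

Let
$$F(\lambda)=\sum_{i=0}^mA_ip_i(\lambda),\qquad A_i\in\mathbb R^{n\times n},$$
be the characteristic matrix of a polynomial or delay eigenvalue problem, as specified in Section 2. Fix weights $w_i\in(0,\infty]$, not all infinite. As in [10], the pseudospectrum $\Lambda_\epsilon$ collects the eigenvalues obtained from complex perturbations with $\|\delta A_i\|\le\epsilon/w_i$. By [9, Theorem 1],
$$\Lambda_\epsilon=\{\lambda: R(\lambda)\ge1/\epsilon\},\qquad R(\lambda)=W(\lambda)\|F(\lambda)^{-1}\|,\qquad W(\lambda)=\sum_i\frac{|p_i(\lambda)|}{w_i},\tag{1.1}$$
with $R=\infty$ at eigenvalues. We write $\alpha_\epsilon=\sup\{\Re\lambda:\lambda\in\Lambda_\epsilon\}$.

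Now let the perturbations be real measurable functions of time, and consider
$$\sum_{i=0}^m\big(A_i+\delta A_i(t)\big)\,p_i(D)x(t)=0,\qquad \|\delta A_i(t)\|\le\epsilon/w_i,\qquad D=\frac d{dt}.\tag{1.2}$$
The *growth rate* of a solution is $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$. Let $\beta_\epsilon$ be its supremum over all such perturbations and all solutions. For a stable problem, the two distances to instability are
$$r_C=\inf\{\epsilon:\alpha_\epsilon\ge0\},\qquad r_T=\inf\{\epsilon:\beta_\epsilon\ge0\}.$$

A special role is played by the perturbations
$$\delta A_i(t)=-\epsilon\,\delta(t)\,\frac{s_i}{w_i}\,ba^T,\tag{1.3}$$
where $a,b\in\mathbb R^n$ are fixed unit vectors, $s_i=\pm1$ are fixed signs and $\delta(t)\in[-1,1]$.

For $p_i(\lambda)=\lambda^i$, $0\le i\le d$, we also define
$$\gamma=\sup_\mu\sum_{i=0}^d\Big(\int\rho_i^2\,d\mu\Big)^{1/2},\qquad \rho_i(r)=\frac{r^i/w_i}{\sum_jr^j/w_j},\tag{1.4}$$
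where $\mu$ runs over the probability measures on $(0,\infty)$. One has $1\le\gamma\le\sqrt{d+1}$, and $\gamma=1$ if only one matrix is perturbed.

**THEOREM 1.1.** *Let $F(\lambda)=\sum_{i=0}^dA_i\lambda^i$ be real, with $d\ge1$ and $A_d$ invertible. Let $0<\epsilon<\epsilon_*:=w_d\,\sigma_n(A_d)$.*

1. *We have $\beta_\epsilon\ge\alpha_{\epsilon/(60nd)}$. A growth rate of at least $\alpha_{\epsilon/(60nd)}$ is produced by a perturbation (1.3) with $\delta$ constant or periodic.*
2. *If $\gamma\epsilon<\epsilon_*$, then $\beta_\epsilon\le\alpha_{\gamma\epsilon}$.*

*For given $d$ and given weights, these bounds are sharp in the following sense.*

3. *If $n\ge3$, $w_0<\infty$ and $0<K\le(n-2)d/\pi-2$, then $\beta_\epsilon<\alpha_{\epsilon/K}$ for some $F$ of size $n$ and some $\epsilon<\epsilon_*$.*
4. *If $d\ge2$ and $0<\gamma'<\gamma$, then $\beta_\epsilon>\alpha_{\gamma'\epsilon}$ for some $n$, some $F$ and some $\epsilon<\epsilon_*/\gamma$.*

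Statements 1 and 3 are the main results. The factor $60nd$ does not depend on the norms of the matrices, their departure from normality, the damping or the weights. Delay problems behave differently.

**THEOREM 1.2.** *Let $F(\lambda)=\lambda I-\sum_{i=0}^\ell B_ie^{-\lambda\tau_i}$ be real, with $0=\tau_0<\dots<\tau_\ell=\tau$ and with the term $\lambda I$ unperturbed. Put $L=\sum_i\|B_i\|$.*

1. *We have $\beta_\epsilon\le\alpha_\epsilon$ for all $\epsilon>0$.*
2. *If $F$ is stable, then $r_C\le r_T\le360\,n(1+2\tau L)\,r_C$.*
3. *The ratio $r_T/r_C$ is unbounded on the stable problems with $n=2$, one delay, and only $B_0$ perturbed.*

The proofs also apply to feedback systems. Let $A\in\mathbb R^{N\times N}$ be Hurwitz, let $B,C$ be real, and assume that $G(\lambda)=C(\lambda I-A)^{-1}B$ is not identically zero. For
$$\dot x=(A+B\Delta(t)C)x,$$
let $r_T$ be the infimum of all $\epsilon$ for which some real measurable $\Delta$ with $\|\Delta(t)\|\le\epsilon$ yields a nonnegative growth rate. The small gain theorem, which for scalar $G$ is the circle criterion, states that $r_T\ge r_C=1/\max_\omega\|G(\mathrm i\omega)\|$.

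**COROLLARY 1.3.** *We have $r_T\le38N\,r_C$, and $r_T\le19N\,r_C$ if $G$ is scalar. For every $N$ there is a system of order $N$ with scalar $G$ for which $r_T>(N/\pi-2)\,r_C$.*

The comparison of these distances has a long history. The following facts are covered by Hinrichsen and Pritchard [5]:

- For first-order systems, $r_C$ also guards against time-varying and nonlinear perturbations.
- It is the exact margin for real perturbations that are allowed to have memory.
- The margin for constant real perturbations, which is given by the formula of [11], can exceed $r_C$ by an arbitrary factor already for $N=2$.

The intermediate quantity $r_T$ has been characterized and approximated by means of Lyapunov exponents and optimal control [3, 16]. Megretski [8] asked how conservative the circle criterion is, and put this as a question on circulant matrices. Rump [14] solved that question by showing that there is no universal constant. These are the closest earlier results.

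To our knowledge, neither an upper bound on $r_T/r_C$ that is linear in the order of the system, nor systems attaining that order, have been given before. Estimates based on John's ellipsoid, such as [2], lose a factor in the growth rate. They do not control the size of the perturbation for a lightly damped system.

The proof of the lower bound has two steps. First, if no real periodic gain exploits a large value of a transfer function at frequency $\omega$, then the function must also be large at $3\omega,5\omega,\dots$. Second, unless a constant gain already does the job, a rational function of degree $N$ cannot be large at the first $N$ of these odd harmonics. The upper bounds on $\beta_\epsilon$ are small gain estimates of a familiar kind. The constant $\gamma$ reflects the known fact that time-varying uncertainty only admits frequency-independent scalings [15].

Section 2 fixes the setting. Section 3 proves the inequality between harmonics. Sections 4 and 5 contain the lower and upper bounds on $\beta_\epsilon$, and Section 6 the extremal examples. Section 7 concludes, and Appendix A proves Corollary 1.3.

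**Notation.**

| Symbol | Meaning |
|---|---|
| $\mathrm i$ | imaginary unit |
| $\lVert\cdot\rVert$, $\sigma_n(\cdot)$ | Euclidean or spectral norm, smallest singular value |
| $\lVert\cdot\rVert_1$, $*$ | $L^1$ norm, convolution |
| $e_1,\dots,e_n$ | standard basis of $\mathbb R^n$ |
| $\operatorname{meas}E$ | Lebesgue measure of $E$ |

## 2. Examples and assumptions

We work with two classes of problems. A problem is called *stable* if all its eigenvalues have negative real part.

The *polynomial eigenvalue problem* has $p_i(\lambda)=\lambda^i$, $0\le i\le d$, and an invertible $A_d$. A solution of (1.2) has $d-1$ locally absolutely continuous derivatives and satisfies the equation almost everywhere. The standard eigenvalue problem is the case $d=1$, $A_1=I$, $w_1=\infty$.

The *delay eigenvalue problem* is that of Theorem 1.2, where $w_i$ is the weight of $B_i$ and $e^{-\tau_iD}x(t)=x(t-\tau_i)$. Solutions are continuous on $[-\tau,\infty)$ and locally absolutely continuous on $[0,\infty)$. For this class we put $\epsilon_*=\infty$.

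**ASSUMPTION 2.1.** *The problem belongs to one of these two classes, and $0<\epsilon<\epsilon_*$.*

Under this assumption the leading matrix in (1.2) has a bounded inverse. Moreover, $R(\lambda)\to1/\epsilon_*$ as $|\lambda|\to\infty$ in any right half plane. Hence $\Lambda_\epsilon$ has a rightmost point.

A real function $x$ solves (1.2) for some admissible perturbation if and only if, almost everywhere,
$$\|F(D)x(t)\|\le\epsilon\,\Sigma(t),\qquad\Sigma(t)=\sum_i\frac{\|p_i(D)x(t)\|}{w_i}.\tag{2.1}$$
Necessity is the triangle inequality. For sufficiency take
$$\delta A_i=-\frac{F(D)x}{\Sigma}\,\frac{(p_i(D)x)^T}{w_i\|p_i(D)x\|},$$
read as zero where a denominator vanishes. Thus $\beta_\epsilon$ also bounds the growth caused by nonlinear terms that obey (2.1).

**EXAMPLE 1.** Consider $\ddot x+\eta\dot x+(1+\delta A_0)x=0$, with $w_0=1$ and $\eta>0$ small. Then $r_C\sim\eta$ as $\eta\to0$, whereas a constant real perturbation needs size $1$ to destroy stability. Statement 1 of Theorem 1.1 therefore has no analogue for constant real perturbations. Time-varying perturbations succeed here by parametric resonance. In a general system the same modulation also excites higher harmonics, and these can suppress the resonance. ◇

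## 3. Constructing real time-varying perturbations

### 3.1. Reduction to a scalar gain

Given $a$, $b$ and $s_i$ as in (1.3), put
$$q(\lambda)=\sum_i\frac{s_ip_i(\lambda)}{w_i},\qquad g(\lambda)=\epsilon\,q(\lambda)\,a^TF(\lambda)^{-1}b.\tag{3.1}$$
Then $g(\bar\lambda)=\overline{g(\lambda)}$ and $|g|\le\epsilon R$. Along vertical lines, $g$ tends to a real limit $g_\infty$ with $|g_\infty|\le\epsilon/\epsilon_*<1$.

The following lemma is a real substitute for the rank-one characterization in [10, Proposition 3.1].

**LEMMA 3.1.** *If $\lambda_0$ is not an eigenvalue, then $a$, $b$ and $s_i$ can be chosen such that $|g(\lambda_0)|\ge\epsilon R(\lambda_0)/\pi$.*

*Proof.* Either the real or the imaginary part of $F(\lambda_0)^{-1}$ has norm at least $\|F(\lambda_0)^{-1}\|/2$. Let $a,b$ be leading singular vectors of that part.

The mean over $\vartheta$ of $\sum_i|\Re(e^{\mathrm i\vartheta}p_i(\lambda_0))|/w_i$ equals $2W(\lambda_0)/\pi$. Take a $\vartheta$ at which the sum is at least its mean, and let $s_i$ be the sign of $\Re(e^{\mathrm i\vartheta}p_i(\lambda_0))$. Then $|q(\lambda_0)|\ge2W(\lambda_0)/\pi$. □

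For constant $\delta$, the perturbation (1.3) changes the characteristic determinant to $(1-\delta g(\lambda))\det F(\lambda)$. This gives the following.

**LEMMA 3.2.** *If $g(\lambda)$ is real and $|g(\lambda)|\ge1$, then (1.3) with $\delta=1/g(\lambda)$ produces the growth rate $\Re\lambda$.*

### 3.2. An inequality between harmonics

Let $\mathcal H$ be the space of real, locally square integrable functions with $v(\theta+\pi)=-v(\theta)$. We identify it with $L^2(0,\pi)$. Its elements are determined by the coefficients
$$\hat v_k=\frac1\pi\int_0^\pi v(\theta)e^{-\mathrm ik\theta}\,d\theta,\qquad k\text{ odd}.$$

**PROPOSITION 3.3.** *Let numbers $g_k$, $k$ odd, satisfy $g_{-k}=\bar g_k$ and $g_k\to g_\infty\in(-1,1)$. Let $\mathcal G$ be the operator on $\mathcal H$ that multiplies $\hat v_k$ by $g_k$. Assume that no nonzero $v\in\mathcal H$ satisfies*
$$|v|\le|\mathcal Gv|\quad\text{almost everywhere}.\tag{3.2}$$
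*Then*
$$1+|g_1|\le k\,(1+|g_k|),\qquad k=1,3,5,\dots\tag{3.3}$$

The first step of the proof is a function space version of the orthant-wise solvability results of Rohn [12] and Rump [13]. The second step exploits the orthant determined by the sign of $\sin\theta$.

*Proof.* We first show that there is a $\psi\in\mathcal H$ with
$$\psi=|\mathcal G\psi|+1\quad\text{on }(0,\pi).\tag{3.4}$$

Write $\mathcal G=g_\infty I+\mathcal K$, where $\mathcal K$ is compact. For real $h$ and $c\ge0$, the scalar equation $\xi=|g_\infty\xi+h|+c$ has a unique solution $\xi=\mathcal N(h,c)$, by contraction. The function $\mathcal N$ is Lipschitz and positively homogeneous. Hence $\psi\mapsto\mathcal N(\mathcal K\psi,1)$ is a continuous compact map of $L^2(0,\pi)$, and its fixed points solve (3.4).

Suppose that it has no fixed point. By Schaefer's theorem [4, Theorem 11.3], there are $t_j\in[0,1]$ and $\psi_j$ with
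$$\psi_j=t_j\,\mathcal N(\mathcal K\psi_j,1),\qquad\|\psi_j\|_{L^2}\to\infty .$$
The normalized functions $v_j=\psi_j/\|\psi_j\|_{L^2}$ satisfy $v_j=\mathcal N(t_j\mathcal Kv_j,\ t_j/\|\psi_j\|_{L^2})$.

Along a subsequence $t_j\to t$ and $\mathcal Kv_j$ converges. Then $v_j$ converges in $L^2$ to a unit vector $v$ with
$$v=|g_\infty v+t\mathcal Kv|\quad\text{on }(0,\pi).$$
At a point where $v\neq0$, the number $r=\mathcal Kv/v$ satisfies $|g_\infty+tr|=1>|g_\infty|$. By convexity, $|g_\infty+r|\ge1$. Thus $v$ satisfies (3.2), contrary to the assumption. This proves (3.4).

Put $z=\mathcal G\psi$. On $(0,\pi)$ we have $\psi\ge1$ and $|z|\le\psi$. In particular,
$$0<\frac1\pi\int_0^\pi\psi\sin\theta\,d\theta=-\Im\hat\psi_1\le|\hat\psi_1| .$$
For odd $k\ge1$ the number $(k-1)/2$ is an integer, so
$$|e^{-\mathrm ik\theta}-e^{-\mathrm i\theta}|=2\,\big|\sin\tfrac{k-1}2\theta\big|\le(k-1)\sin\theta,\qquad0\le\theta\le\pi .$$
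Integrating against $\psi$ and against $|z|$ yields
$$|\hat\psi_k-\hat\psi_1|\le(k-1)|\hat\psi_1|,\qquad|\hat z_k-\hat z_1|\le(k-1)|\hat\psi_1| .$$
Since $\hat z_k=g_k\hat\psi_k$, it follows that
$$|g_1||\hat\psi_1|\le|g_k||\hat\psi_k|+(k-1)|\hat\psi_1|\le\big(k|g_k|+k-1\big)|\hat\psi_1| .$$
Division by $|\hat\psi_1|$ gives (3.3). □

**PROPOSITION 3.4.** *Assume that $F$ has no eigenvalue with real part $\alpha$, and let $\omega>0$. Suppose that*
$$1+|g(\alpha+\mathrm i\omega)|>k\,\big(1+|g(\alpha+\mathrm ik\omega)|\big)\tag{3.5}$$
*for some odd $k\ge1$. Then there is a $\delta$ of period $\pi/\omega$ for which (1.2)–(1.3) has a nonzero solution $x$ with $e^{-\alpha t}x(t)$ periodic. In particular, $\beta_\epsilon\ge\alpha$.*

*Proof.* Apply Proposition 3.3 with $g_j=g(\alpha+\mathrm ij\omega)$. It provides a nonzero $v$ satisfying (3.2). Define
$$x(t)=e^{\alpha t}\sum_{j\text{ odd}}\hat v_j\,F(\alpha+\mathrm ij\omega)^{-1}b\;e^{\mathrm ij\omega t}.$$
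This function is real. The inverse in the sum is $O(|j|^{-d})$ in the polynomial case and $O(|j|^{-1})$ in the delay case, so $x$ has the required regularity. Moreover,
$$F(D)x=e^{\alpha t}v(\omega t)\,b,\qquad\epsilon\,q(D)\,a^Tx=e^{\alpha t}(\mathcal Gv)(\omega t).$$

Let $\delta(t)=v(\omega t)/(\mathcal Gv)(\omega t)$, and let $\delta(t)=0$ where the denominator vanishes. Then $|\delta|\le1$, $\delta$ has period $\pi/\omega$, and $F(D)x=\epsilon\,\delta\,ba^Tq(D)x$. This is (1.2) with the perturbation (1.3). □

Together with Lemma 3.1, this gives a test in which the size of the problem does not appear.

**COROLLARY 3.5.** *Let $\alpha$ exceed the spectral abscissa of $F$, let $\omega>0$, and let $k\ge3$ be odd. If*
$$\epsilon\,\Big(\frac1\pi R(\alpha+\mathrm i\omega)-k\,R(\alpha+\mathrm ik\omega)\Big)>k-1,$$
*then $\beta_\epsilon\ge\alpha$.*

**REMARK 3.6.** Let $\alpha+\mathrm i\omega$ be any point of $\Lambda_\epsilon$ with $\omega>0$ to the right of the spectrum, for instance one computed by the iteration of [10]. Suppose that $4\pi\epsilon<\epsilon_*$ and $\alpha+3\mathrm i\omega\notin\Lambda_{6\pi\epsilon}$. Corollary 3.5 with $k=3$ then gives $\beta_{4\pi\epsilon}\ge\alpha$. Checking this condition costs one smallest singular value.

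## 4. Lower bounds on the growth rate

### 4.1. Counting large harmonics

It remains to find a harmonic at which $g$ is small.

**LEMMA 4.1.** *Let $g$ be analytic on $\Re\lambda\ge\alpha$, with $g(\bar\lambda)=\overline{g(\lambda)}$, and let $N\ge1$ be an integer. Assume the following.*

*(i) On this half plane, $g$ takes no real value of modulus at least one.*

*(ii) The function $y\mapsto|g(\alpha+\mathrm iy)|^2-65$ is negative for large $y$ and has at most $N$ positive zeros, counted with multiplicity.*

*Then for every $\omega>0$ there is an odd $k$, $1\le k\le2N-1$, with $|g(\alpha+\mathrm ik\omega)|\le\sqrt{65}$. Consequently, (3.5) holds for some odd $k$ whenever $|g(\alpha+\mathrm i\omega)|\ge19N$.*

*Proof.* We may take $\alpha=0$. Let $E=\{y>0:|g(\mathrm iy)|^2>65\}$. By (i), $|g(0)|<1$. Hence both endpoints of each component of $E$ are positive zeros of the function in (ii). An endpoint shared by two components is a multiple zero. So $E$ has at most $N/2$ components.

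Next we show that
$$\operatorname{meas}\big(E\cap(0,Y]\big)\le Y/2\qquad\text{for all }Y>0.\tag{4.1}$$
By (i), $1-g^2$ omits $(-\infty,0]$. Thus $\zeta=\frac18\sqrt{1-g^2}$ is analytic and has positive real part. The function
$$h=\Re\arctan\zeta=\tfrac12\arg\big(1-|\zeta|^2+2\mathrm i\,\Re\zeta\big)$$
is harmonic, with values in $(0,\pi/2)$.

If $|y|\in E$, then $|\zeta(\mathrm iy)|>1$ and therefore $h(\mathrm iy)>\pi/4$. At the real point $Y$ we have $0<\zeta(Y)\le1/8$, so $h(Y)\le1/8$. The Poisson formula gives
$$\frac18\ \ge\ \frac1\pi\int_{\mathbb R}\frac{Y\,h(\mathrm iy)}{Y^2+y^2}\,dy\ \ge\ \frac1{2\pi Y}\cdot\frac\pi4\cdot2\operatorname{meas}\big(E\cap(0,Y]\big),$$
which is (4.1).

Suppose that all $N$ points $\omega,3\omega,\dots,(2N-1)\omega$ lie in $E$, and put $Y=(2N-1)\omega$. An interval of length $l$ contains at most $1+l/(2\omega)$ of these points. Summing over the components of $E\cap(0,Y]$, we obtain
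$$N\le\frac N2+\frac Y{4\omega}=N-\frac14,$$
a contradiction. The last assertion follows from $(2N-1)(1+\sqrt{65})<19N$. □

### 4.2. Polynomial eigenvalue problems

*Proof of Theorem 1.1, Statement 1.* Put $N=nd$. Let $\lambda_0=\alpha+\mathrm i\omega$, with $\omega\ge0$, be a rightmost point of $\Lambda_{\epsilon/(60N)}$. If $F$ has an eigenvalue with real part at least $\alpha$, take $\delta=0$.

Otherwise choose $g$ by Lemma 3.1. It is analytic on $\Re\lambda\ge\alpha$, and by (1.1),
$$|g(\lambda_0)|\ge60N/\pi>19N .$$
If condition (i) of Lemma 4.1 fails, Lemma 3.2 provides a constant $\delta$. So assume (i). Then $g(\lambda_0)$ is not real, and hence $\omega>0$.

The function $g$ is a quotient of real polynomials of degree at most $N$, with denominator $\det F$. Therefore
$$|\det F(\alpha+\mathrm iy)|^2\,\big(|g(\alpha+\mathrm iy)|^2-65\big)$$
is an even polynomial in $y$ of degree at most $2N$. It is negative for large $y$, because $|g_\infty|<1$. Thus (ii) holds. Lemma 4.1 and Proposition 3.4 now provide a periodic $\delta$ that produces the growth rate $\alpha$. □

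### 4.3. Delay eigenvalue problems

*Proof of the upper bound on $r_T$ in Theorem 1.2.* On $\Re\lambda\ge0$ the function $R$ is continuous and subharmonic, and it tends to zero at infinity. Its maximum $1/r_C$ is therefore attained at a point $\mathrm i\omega$ with $\omega\ge0$. Put
$$\epsilon=360\,n(1+2\tau L)\,r_C,\qquad N=\lfloor6n(1+2\tau L)\rfloor .$$
We show that $\beta_\epsilon\ge0$.

If $\epsilon W(0)\ge L$, then every constant function satisfies (2.1), and we are done. So let $\epsilon W(0)<L$. Lemma 3.1 gives a function $g$ with $|g(\mathrm i\omega)|>19N$. As in §4.2, it suffices to verify condition (ii) of Lemma 4.1 with $\alpha=0$.

For $y\ge2L$ we have $\sigma_n(F(\mathrm iy))\ge L$, and hence $|g(\mathrm iy)|\le1$. To count the zeros in $(0,2L)$, put $f=\det F$ and $P=gf=\epsilon q\,a^T(\operatorname{adj}F)\,b$. The entire function
$$\Phi(\lambda)=65f(\lambda)f(-\lambda)-P(\lambda)P(-\lambda)$$
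satisfies $\Phi(\mathrm iy)=|f(\mathrm iy)|^2\,(65-|g(\mathrm iy)|^2)$. In particular, $\Phi(2\mathrm iL)\ge64L^{2n}$.

On the disc $|\lambda-2\mathrm iL|\le4L$, both $\|F(\pm\lambda)\|$ and $\epsilon|q(\pm\lambda)|$ are at most $7Le^{4\tau L}$. Hence $|\Phi|\le66\,(7Le^{4\tau L})^{2n}$ there. By Jensen's formula, the number of zeros of $\Phi$ in $|\lambda-2\mathrm iL|\le2L$ is at most
$$\frac{\log(66/64)+2n\log7+8n\tau L}{\log2}\le6n+12n\tau L .$$
This proves (ii). □

## 5. Upper bounds on the growth rate

We prove Statement 2 of Theorem 1.1 and Statement 1 of Theorem 1.2 together, with $\gamma=1$ in the delay case. The latter statement also gives $r_C\le r_T$.

*Proof.* Let $\alpha>\alpha_{\gamma\epsilon}$. On the line $\Re\lambda=\alpha$ we have $\gamma\epsilon R<1$, and the limit at infinity is $\gamma\epsilon/\epsilon_*<1$. Therefore
$$c:=\gamma\epsilon\sup_yR(\alpha+\mathrm iy)<1 .$$
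Every probability measure $\mu$ with a density on this line satisfies
$$\sum_i\Big(\int\frac{|p_i|^2}{w_i^2W^2}\,d\mu\Big)^{1/2}\le\gamma.\tag{5.1}$$
For polynomial problems this follows from (1.4). For delay problems the quotients $|p_i|/(w_iW)$ are constant on the line and sum to one.

Let $x$ solve (1.2). Multiply it by a smooth function that vanishes for $t\le1/2$ and equals one for $t\ge1$. Call the result $\tilde x$, and put $u=F(D)\tilde x$. Then
$$\|u(t)\|\le\epsilon\sum_i\frac{\|p_i(D)\tilde x(t)\|}{w_i}+h(t),$$
where $h$ is bounded and has compact support.

Let $\|\cdot\|_T$ denote the norm of $L^2((0,T),e^{-2\alpha t}dt)$, and let $U$ be the Laplace transform of $u\,1_{(0,T)}$. By causality, $p_i(D)\tilde x$ agrees on $(0,T)$ with the inverse transform of $p_iF^{-1}U$. Apply Plancherel's theorem and (5.1), with $d\mu$ proportional to $\|U(\alpha+\mathrm iy)\|^2dy$. This gives
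$$\|u\|_T\le c\,\|u\|_T+\|h\|_T .$$

Hence $e^{-\alpha t}u\in L^2(0,\infty)$. Since $F(\alpha+\mathrm iy)^{-1}$ is square integrable in $y$, the function $e^{-\alpha t}\tilde x$ is bounded. So $\beta_\epsilon\le\alpha$. □

**REMARK 5.1.** Since $\sum_i\rho_i=1$, the Cauchy–Schwarz inequality gives $1\le\gamma\le\sqrt{d+1}$. If at least two weights are finite, then some $\rho_i$ is not constant and $\gamma>1$.

For equal weights we have $\rho_i\le1/c_i$, where $c_i=\min(i+1,d+1-i)$. Hence $\sum_ic_i\rho_i^2\le1$, and
$$\gamma^2\le\sum_i\frac1{c_i}\le2+2\log(d+1).$$

## 6. Sharpness of the bounds

### 6.1. From scalar gains to full perturbations

We say that a real kernel $\kappa\in L^1(0,\infty)$ *tolerates unit gains* if there is a constant $M$ such that
$$\sup_{[0,T]}|v|\le M\sup_{[0,T]}\big(|v|-|\kappa*v|\big)^+\tag{6.1}$$
for all $T$ and all real, bounded, measurable $v$. Suprema are essential suprema.

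Any such $v$ can be written as $v=\delta\cdot(\kappa*v)+h$, with $|\delta|\le1$ and $|h|=(|v|-|\kappa*v|)^+$. So (6.1) holds if the closed loops with $|\delta(t)|\le1$ map bounded inputs to bounded outputs, uniformly in $\delta$.

**LEMMA 6.1.** *Let $\kappa$ tolerate unit gains, and put $\eta_0=1/(2+2M\|\kappa\|_1)$. Let $F$ be stable, with $w_0=1$ and all other weights infinite. Let $X$ be the inverse Laplace transform of $F^{-1}$. If*
$$\|\epsilon X-\kappa\,e_ne_1^T\|_1<\eta_0,\tag{6.2}$$
*then $\beta_\epsilon\le0$. For polynomial problems this remains true whenever $w_1,\dots,w_d$ are sufficiently large.*

*Proof.* Let $x$ solve (1.2). Put $u=F(D)x$ and $U_T=\sup_{[0,T]}\|u\|$. Then $x-X*u$ solves the unperturbed equation and is bounded. By (2.1) and (6.2),
$$\|u\|\le|\kappa*u_1|+\eta_0U_T+C_0\quad\text{on }[0,T],\tag{6.3}$$
with $C_0$ independent of $T$.

Now (6.1) gives $\sup_{[0,T]}|u_1|\le M(\eta_0U_T+C_0)$. Substituting this in (6.3), we find
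$$U_T\le(1+M\|\kappa\|_1)(\eta_0U_T+C_0)=\tfrac12U_T+\text{const}.$$
Thus $u$ is bounded, and so is $x$.

In the polynomial case, $\sup_{[0,T]}\|D^ix\|\le C_FU_T+\text{const}$ for $i\le d$, where $C_F$ depends only on $F$. Since (6.2) is strict, (6.3) persists when $w_1,\dots,w_d$ are large. □

### 6.2. Polynomial eigenvalue problems

By (3.3), an extremal example must resonate at many odd harmonics. We obtain one from a model of drift and diffusion on a circle. A real drift only transports mass, whereas an imaginary drift amplifies Fourier modes. Letting the point of actuation travel around the circle turns the drift into a single time-varying gain.

**LEMMA 6.2.** *For each integer $\nu\ge1$ there is a real, stable, strictly proper scalar system of order $2\nu$, with input $v$, output $z$ and transfer function $g$, such that*
$$|g(\mathrm i)|>\frac{2\nu+4}\pi-2,$$
*and such that the closed loops $v=\delta(t)z$, with $\delta$ measurable and $|\delta|\le1$, are uniformly exponentially stable. In particular, its impulse response tolerates unit gains.*

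*Proof.* Put $\sigma=\sin(\pi/(\nu+2))$ and
$$\varphi(\theta)=\frac{\sin((\nu+2)\theta)}{\sigma^2-\sin^2\theta}.$$
The numerator is $\sin\theta$ times a Chebyshev polynomial of the second kind in $\cos\theta$, and the denominator divides that polynomial. So $\varphi=\sin\theta\cdot\Pi(\cos\theta)$, where $\Pi$ has degree $\nu-1$ and is even or odd. In particular, $\varphi$ is orthogonal to $\sin((\nu+2)\theta)$. With all integrals taken over $(0,2\pi)$, this means that
$$\int\varphi^2\sin^2\theta=\sigma^2\int\varphi^2.\tag{6.4}$$

Let $V$ be the $2\nu$-dimensional space of real trigonometric polynomials with frequencies $\pm1,\pm3,\dots,\pm(2\nu-1)$. Define
$$S=\varphi^2/\sin\theta\in V,\qquad J=|S|\operatorname{sign}(\cos\theta).$$
The function $S$ is odd and $J$ is even. Hence, for every number $\delta\in[-1,1]$,
$$\int|J+\delta S|=\int\big(|S|+\delta S\operatorname{sign}(\cos\theta)\big)=\|S\|_1.\tag{6.5}$$

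For parameters $s,\eta>0$, consider the system with state $y(\cdot,t)\in V$ given by
$$\partial_ty=\eta\Big(J*y-(\|S\|_1+s)\,y+2\pi S(\theta-t)\,v(t)\Big),\qquad z(t)=y(t,t),\tag{6.6}$$
where $*$ is convolution on the circle.

We first compute its transfer function. Write $y=\sum_ky_k(t)e^{\mathrm ik\theta}$, and put
$$S_k=\int Se^{-\mathrm ik\theta},\qquad c_k=\|S\|_1+s-\int J\cos k\theta\ \ge\ s.$$
The variables $\xi_k=y_ke^{\mathrm ikt}$ satisfy $\dot\xi_k=(\mathrm ik-\eta c_k)\xi_k+\eta S_kv$, and $z=\sum_k\xi_k$. This is a real, stable, time-invariant system, with
$$g(\lambda)=\sum_{k\text{ odd},\ |k|<2\nu}\frac{\eta S_k}{\lambda-\mathrm ik+\eta c_k}.$$

As $\eta\to0$, we have $|g(\mathrm i)|\to|S_1|/c_1$, and $|S_1|=\int\varphi^2$. To estimate $c_1$, use $(1+|\sin\theta|)(1+|\cos\theta|)\ge2$, then the Cauchy–Schwarz inequality and (6.4):
$$c_1-s=\int\varphi^2\frac{|\sin\theta|}{1+|\cos\theta|}\le\frac12\int\varphi^2\big(|\sin\theta|+\sin^2\theta\big)\le\frac{\sigma+\sigma^2}2\int\varphi^2 .$$
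Since
$$\frac2{\sigma+\sigma^2}>\frac2\sigma-2>\frac{2\nu+4}\pi-2,$$
the bound on $|g(\mathrm i)|$ holds if first $s$ and then $\eta$ are chosen small.

We now prove stability. Let $v=\delta(t)z$ and $y_0=y(\cdot,0)$. On $0\le t\le2\pi$ the state differs from $y_0$ by $O(\eta\|y_0\|_1)$, uniformly in $\delta$, because $V$ is finite dimensional. Integration of (6.6) gives
$$\begin{aligned}y(\theta,2\pi)={}&\big(1-2\pi\eta(\|S\|_1+s)\big)\,y_0(\theta)\\&+2\pi\eta\int\big(J(\theta-t)+\delta(t)S(\theta-t)\big)\,y_0(t)\,dt+O(\eta^2\|y_0\|_1).\end{aligned}$$
For small $\eta$, Fubini's theorem and (6.5) yield
$$\|y(\cdot,2\pi)\|_1\le\big(1-2\pi\eta s+O(\eta^2)\big)\,\|y_0\|_1 .$$
The factor is less than one for small $\eta$ and does not depend on $\delta$. The same estimate holds on every later period. □

*Proof of Theorem 1.1, Statement 3.* Scaling $\epsilon$ and the weights together, we may assume $w_0=1$. Put $N=(n-2)d$. The condition on $K$ forces $N\ge7$. Take $g$ from Lemma 6.2 with $\nu=\lfloor N/2\rfloor$, and let $\kappa$ be its impulse response. Then $|g(\mathrm i)|>K$.

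Write $g=P/Q$, with $Q$ monic, stable and of degree $N$, inserting common factors $\lambda+1$ if necessary. Decompose
$$Q=\lambda^N+\sum_{j=2}^{n-1}Q_j(\lambda)\lambda^{(j-2)d},\qquad P=\sum_{j=2}^{n-1}P_j(\lambda)\lambda^{(j-2)d},$$
where $P_j$ and $Q_j$ have degree less than $d$.

For $c,\varrho>0$, define a monic matrix polynomial $F$ of degree $d$ by letting $F(D)x=u$ stand for
$$\begin{aligned}(D+c)^dx_1&=u_1,\\ D^dx_j-x_{j+1}&=u_j,\qquad2\le j\le n-2,\\ D^dx_{n-1}+\textstyle\sum_jQ_j(D)x_j-\varrho\,x_1&=u_{n-1},\\ (D+c)^dx_n-\varrho\textstyle\sum_jP_j(D)x_j&=u_n.\end{aligned}$$
Its determinant is $(\lambda+c)^{2d}Q$, so it is stable. The $(n,1)$ entry of $F^{-1}$ is $\varrho^2g/(\lambda+c)^{2d}$. Every other entry is either independent of $\varrho$ or proportional to $\varrho$.

Put $\epsilon=c^{2d}/\varrho^2$. The kernels with transform $(1+\lambda/c)^{-2d}$ form an approximate identity as $c\to\infty$. Choosing first $c$ and then $\varrho$ large, we obtain both (6.2) and $\epsilon\|F(\mathrm i)^{-1}\|>K$. A neighborhood of $\mathrm i$ then lies in $\Lambda_{\epsilon/K}$. By Lemma 6.1,
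$$\beta_\epsilon\le0<\alpha_{\epsilon/K},$$
and also $\epsilon<\epsilon_*$, provided that $w_1,\dots,w_d$ are large enough.

For arbitrary prescribed weights, use $F(\theta_0\lambda)$ with $\theta_0$ large. After a rescaling of time, this is the problem $F$ with weights $\theta_0^{\,i}w_i$. □

*Proof of Theorem 1.1, Statement 4.* The functions $\rho_i$ are bounded and continuous. We can therefore choose a measure with finitely many atoms $\omega_j$, of masses $\mu_j$, for which the sum in (1.4) has a value $\gamma''>\gamma'$.

Let $F$ be block diagonal with blocks $f_jI_2$, where
$$f_j(\lambda)=(\lambda^2+\eta c_j\lambda+\omega_j^2)(\lambda+1)^{d-2},$$
and where $c_j>0$ is determined by $|f_j(\mathrm i\omega_j)|=\eta W(\mathrm i\omega_j)$.

Near $y=\pm\omega_j$ we use the estimate $|f_j(\mathrm iy)|\ge\eta c_j|y|\,|1+\mathrm iy|^{d-2}$. Outside any neighborhood of these points, $W/|f_j|$ is bounded on the imaginary axis independently of $\eta$. Together with the maximum principle, this gives
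$$\sup_{\Re\lambda\ge0}R(\lambda)=\frac{1+o(1)}\eta\qquad(\eta\to0).$$
With $\epsilon=\eta/\gamma''$ and $\eta$ small, it follows that $\gamma\epsilon<\epsilon_*$ and $\alpha_{\gamma'\epsilon}<0$.

Now let the $j$-th block of $x(t)$ be
$$\frac{\sqrt{\mu_j}}{W(\mathrm i\omega_j)}\,(\cos\omega_jt,\ \sin\omega_jt)^T .$$
Then $\|F(D)x\|=\eta$ and $\sum_i\|D^ix\|/w_i=\gamma''$ for all $t$. So (2.1) holds, and $\beta_\epsilon\ge0$. □

### 6.3. Delay eigenvalue problems

*Proof of Theorem 1.2, Statement 3.* For $0<\omega<1$, put $\chi=1-\omega^2/2$ and $\tau=(\pi-\arctan\omega)/\omega$. Consider
$$\dot y(t)=-y(t)-\chi y(t-\tau)+v(t),\qquad z(t)=\tfrac12\big(y(t)+\chi y(t-\tau)\big).$$
This system is stable because $0<\chi<1$. Its transfer function satisfies
$$2g(\lambda)=1-\frac\lambda{\lambda+1+\chi e^{-\lambda\tau}} .$$
At $\lambda=\mathrm i\omega$ the denominator has modulus $\sqrt{1+\omega^2}-\chi\le\omega^2$. Hence $|g(\mathrm i\omega)|\ge(1/\omega-1)/2$, which exceeds any given $K$ when $\omega$ is small.

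With $v=\delta z+h$, the closed loop is
$$\dot y(t)=-\big(1-\delta(t)/2\big)\big(y(t)+\chi y(t-\tau)\big)+h(t).$$
For zero initial data, variation of constants gives $\sup|y|\le\chi\sup|y|+2\sup|h|$ on every interval $[0,T]$. So the impulse response tolerates unit gains.

Now let
$$F(\lambda)=\begin{bmatrix}\lambda+1+\chi e^{-\lambda\tau}&0\\-\frac\varrho2(1+\chi e^{-\lambda\tau})&\lambda+c\end{bmatrix},\qquad w_0=1,\qquad\epsilon=c/\varrho .$$
The $(2,1)$ entry of $\epsilon F^{-1}$ is $g/(1+\lambda/c)$. For fixed $c$, the kernels of the other entries tend to zero in $L^1$ as $\varrho\to\infty$. Choosing $c$ and then $\varrho$ large, we obtain $\beta_\epsilon\le0<\alpha_{\epsilon/K}$, as in §6.2.

Replacing $F(\lambda)$ by $F(\lambda+s)$ lowers both numbers by $s$. For small $s>0$ this gives $\beta_\epsilon<0<\alpha_{\epsilon/K}$, and hence $r_T\ge Kr_C$. □

## 7. Concluding remarks

For polynomial eigenvalue problems, the pseudospectral abscissa describes growth under real time-varying uncertainty up to a rescaling of $\epsilon$. In one direction the rescaling has exact order $nd$, for $n\ge3$ and $A_0$ perturbed. In the other it is the constant $\gamma$. The common rank-one structure found in [10] suffices for the lower bound, with the complex phases replaced by fixed signs and one real modulation.

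By Statement 4 of Theorem 1.1 and Remark 5.1, $\alpha_\epsilon$ itself need not bound the growth of a quadratic problem once two of its matrices vary in time. For retarded delay problems it always does, but it can be arbitrarily pessimistic in fixed dimension. In both classes, Corollary 3.5 shows that strong pessimism requires the pseudospectra to reach the critical line at many odd multiples of one frequency.

We have not determined the best constant in Corollary 1.3, which in the scalar case lies asymptotically between $1/\pi$ and $19$. The optimal dependence on $d$ for $n\le2$, and on $\tau L$ in Theorem 1.2, also remains open.

## Appendix A. Feedback systems and the circle criterion

*Proof of Corollary 1.3.* Let $\|G(\mathrm i\omega)\|=1/r_C$ with $\omega\ge0$, and put $\epsilon=38Nr_C$. As in Lemma 3.1, there are real unit vectors $a,b$ such that $g=\epsilon\,a^TGb$ satisfies $|g(\mathrm i\omega)|\ge19N$. For scalar $G$, the value $\epsilon=19Nr_C$ suffices. We use perturbations $\Delta(t)=\epsilon\,\delta(t)\,ba^T$.

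Suppose that $g(\lambda)$ is real and $|g(\lambda)|\ge1$ for some $\lambda$ with $\Re\lambda\ge0$. Then the constant $\delta=1/g(\lambda)$ makes $\lambda$ an eigenvalue.

Otherwise $\omega>0$, and Lemma 4.1 applies, because $g$ is strictly proper and has degree at most $N$. Proposition 3.3, with $g_k=g(\mathrm ik\omega)$, yields a nonzero $v$ satisfying (3.2). Let $x$ be the periodic solution of $\dot x=Ax+Bb\,v(\omega t)$. Then $\epsilon\,a^TCx=(\mathcal Gv)(\omega t)$, so $x\ne0$. With $\delta$ defined as in Proposition 3.4, $x$ solves the closed loop equation. In both cases $r_T\le\epsilon$.

For the last assertion let $N\ge2$, the case $N=1$ being trivial. Take the system of Lemma 6.2 with $\nu=\lfloor N/2\rfloor$, and add one decoupled stable state if $N$ is odd. It has $r_T\ge1$ and $1/r_C>N/\pi-2$. □
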